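# Budget-Constrained Decentralized Optimization without Local Strong Convexity: The Leading-Order Minimax Trade-off for Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how a budget should be divided between gradient evaluations and consensus rounds when the algorithm itself may be chosen. The local objectives are convex and $L$-smooth, and only their average is $\mu$-strongly convex. Let $\kappa=L/\mu$, let $\nu=1/\cosh\theta$ bound the nontrivial eigenvalues of a fixed symmetric weight matrix in modulus, and let $g_k=\tanh(k\theta/2)$. In the worst case over networks and dimensions, every linear-span first-order method that uses $k_t$ rounds in iteration $t$ has error at least a constant times $\prod_t(\sqrt\kappa-g_{k_t})/(\sqrt\kappa+g_{k_t})$. For quadratic objectives and sorted equal allocations, an explicit method attains this product with $\sqrt\kappa+1$ in place of $\sqrt\kappa$, up to a factor linear in the horizon. This determines the best error exponent per unit budget within a factor $1-\kappa^{-1/2}$, for all positive unit costs. For general objectives, a fixed integer number $k\ge1$ of rounds per gradient and $\kappa\to\infty$, we determine the exponent within a factor $\sqrt2$. If $\cosh k\theta\ge3$, it equals the optimal centralized exponent to leading order.

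**Index Terms—** Decentralized optimization, minimax complexity, resource allocation, least squares.

## I. Introduction

Agents that jointly minimize an average of local objectives pay for both gradient evaluations and messages. Often no single agent has enough data to determine the solution, so strong convexity is a property of the average alone. Least squares with few measurements per agent is the basic example.

Ren, Michelusi and Larsson [1] posed a two-stage design problem in this setting. The first stage distributes $K$ consensus rounds over $T$ gradient iterations, and the second chooses $T$ and $K$ under a budget. They solved the first stage for an upper bound on the error of multi-consensus decentralized gradient descent (DGD), finding that equal allocation is best. Prescribed consensus schedules were studied in [2], and budgets for DGD in [3]. These results concern particular algorithms and leave open what a budget can buy in principle.

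That question requires sharp constants, since order bounds cannot distinguish $k$ rounds per gradient from $2k$. With strongly convex local objectives, the optimal orders are $\sqrt\kappa\ln(1/\epsilon)$ gradients and $\sqrt{\kappa/(1-\nu)}\ln(1/\epsilon)$ rounds [4], [5]. With only global strong convexity, Mudag [6] attains these orders up to an extra logarithmic factor in communication. Reference [7] tunes the number of rounds per gradient to match unaccelerated centralized gradient descent. The exact centralized complexity is given in [8], [9].

**Contributions:** We treat both stages for linear-span methods, in the worst case over fixed symmetric networks and over the dimension.

1. For quadratics, dropping local strong convexity costs at most the replacement of $\sqrt\kappa$ by $\sqrt\kappa+1$ in the rate (Propositions 1 and 3).
2. The lower bound holds for every allocation and every $\nu\in(0,1)$. Agents may know the graph and exchange arbitrarily many vectors.
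3. For quadratics, both stages are thereby solved to leading order in $\kappa$ (Proposition 4).
4. For general objectives, a number of rounds per gradient independent of $\kappa$ gives the optimal centralized exponent to leading order. For smaller positive integer numbers, a gap of at most $\sqrt2$ remains (Proposition 5).

The proofs use several earlier ideas. The inner product in Lemma 1 is of Bramble–Pasciak type [10], and Chebyshev consensus is used as in [4]. Proposition 2 takes its damping from the triple momentum method [11] and its proof technique from integral quadratic constraints [12], [13]. The lower bound develops the chain arguments of [4], [14], using a finite realization of Haagerup's kernel on trees [15].

## II. Multi-consensus Procedures

### A. System Model

Agent $n\in\{1,\dots,N\}$ holds $f_n:\mathbb R^M\to\mathbb R$. The agents seek the minimizer $x^\star$ of $F=\frac1N\sum_nf_n$. Agents $n,n'$ are neighbors if $W_{nn'}\ne0$.

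### B. Procedures and their cost

We use a synchronous linear-span model in the style of [4]. Each agent has a memory subspace of $\mathbb R^M$, initially $\{0\}$.

- In a *gradient step*, each agent adds to its memory the gradient of $f_n$ at one point of that memory.
- In a *consensus round*, each agent adds the memories of its neighbors.

Each agent finally outputs a point of its memory. Procedures are deterministic, know $W,L,\mu$, and learn about the objectives only through their queries.

An *allocation* $\mathbf k=(k_0,\dots,k_{T-1})$, with $T\ge1$, places $k_t\ge0$ rounds after gradient step $t$. As in [1], it costs $Tc_{\rm comp}+c_{\rm comm}\sum_tk_t$, where both unit costs are positive.

### C. Notation and assumptions

Let $f$ be the sum of the local objectives on the stacked space $\mathbb R^{NM}$, and let $\mathbf x^\star$ stack $N$ copies of $x^\star$. Let $J$ be the orthogonal projection onto consensus vectors, and let $\Pi=I-J$.

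**Assumption 1.** $W=W^\top$, $W\mathbf 1=\mathbf 1$ and $\|W-J\|\le\nu$, for a given $\nu\in(0,1)$.

**Assumption 2.** Each $f_n$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex, with $\kappa=L/\mu>1$. The scale is fixed by $\|\mathbf x^\star\|^2+\|\nabla f(\mathbf x^\star)\|^2/L^2\le N$.

Our $\kappa$ is the condition number, not the stepsize parameter of [1]. Let $\varepsilon_F(\mathbf k)$ be the infimum, over procedures with allocation $\mathbf k$, of the worst-case output error $\|\mathbf x-\mathbf x^\star\|/\sqrt N$. The worst case is over all $N$, $M$, networks and objectives satisfying the assumptions. Define $\varepsilon_Q(\mathbf k)$ likewise for quadratic objectives. Put

$$
\cosh\theta=\frac1\nu\quad(\theta>0),\qquad g_k=\tanh\frac{k\theta}2,\qquad \rho_s(k)=\frac{s-g_k}{s+g_k}\quad(s>1).
$$

For $k\ge1$, let $C_k$ be the Chebyshev polynomial of degree $k$, and set

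$$
A_k=\frac{C_k(1/\nu)I-C_k(W/\nu)}{C_k(1/\nu)+1}.
$$

Applying $A_k$ takes $k$ rounds. Its kernel is the consensus subspace, and its other eigenvalues lie in $[g_k^2,1]$.

## III. Convergence Analysis

### A. Quadratic objectives

Fix $k\ge1$, $L'>L$ and $0<\gamma<g_k^2$. Put $A=A_k$, $\kappa'=L'/\mu$ and $\iota=1/\sqrt{\kappa'}$. For $y=(z,\chi)$ with $J\chi=0$, define

$$
e=\frac{\nabla f(z)}{L'}+\chi,\qquad
\mathcal B(y)=\big(\gamma e+A(z-e),\ -\iota A(z-e)\big).\tag{1}
$$

One evaluation takes a gradient step followed by $k$ rounds. The map vanishes at $y^\star=(\mathbf x^\star,-\nabla f(\mathbf x^\star)/L')$. For quadratics, $\mathcal B(y)=B(y-y^\star)$ with $B$ linear.

Let $H=\nabla^2f/L'$, and define an inner product through the norm

$$
\|y\|_G^2=\langle z,(I-H)z\rangle+\iota^{-1}\langle\chi,(I-\gamma A^+)\chi\rangle,
$$

where $A^+$ is the pseudoinverse.

**Lemma 1 (Error dynamics).** *For quadratic objectives, $B$ is self-adjoint in this inner product, with spectrum in $[\tau,1+\iota]$, where $\tau=\gamma/(\kappa'+1/\iota)$. Moreover, $(1+\iota)/\tau=(\sqrt{\kappa'}+1)^2/\gamma$.*

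*Proof.* Put $w=(I-H)z$ and $p=w-\chi$. Then $By=(\gamma z+(A-\gamma I)p,\,-\iota Ap)$, so

$$
\langle y',By\rangle_G=\gamma\langle z',(I-H)z\rangle+\langle p',(A-\gamma I)p\rangle.
$$

This is symmetric in $y,y'$.

Let $E=\langle z,w\rangle$ and $V=E-\|Jw\|^2$. Local convexity gives $\|w\|^2\le E$. Global strong convexity gives $\|J(I-H)J\|\le1-1/\kappa'$, and hence $\|Jw\|^2\le(1-1/\kappa')E$. Thus

$$
V\ge\|\Pi w\|^2,\qquad V\ge E/\kappa'.\tag{2}
$$

Let subscripts $a$ denote components in the nonzero eigenspaces of $A$. Then

$$
\langle y,By\rangle_G=\gamma V+\sum_a(a-\gamma)\|w_a-\chi_a\|^2.
$$

By Young's inequality and $a\le1$, each summand is at most

$$
(1+\iota)\big[(1-\gamma)\|w_a\|^2+\iota^{-1}(1-\gamma/a)\|\chi_a\|^2\big].
$$

Since $V\le E$ and $\|w\|^2\le E$, the upper bound follows.

For the lower bound, put $c=\tau/\iota<\gamma$. Minimizing over $\chi_a$ gives

$$
(a-\gamma)\Big[\|w_a-\chi_a\|^2-\frac ca\|\chi_a\|^2\Big]\ge-\frac{c(a-\gamma)}{a-c}\|w_a\|^2\ge-c\|w_a\|^2.
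$$

Therefore, by (2),

$$
\langle y,By\rangle_G-\tau\|y\|_G^2\ge\gamma V-\tau E-c\|\Pi w\|^2\ge(\gamma-\tau\kappa'-c)V=0.
$$

The last assertion follows by substituting $\iota$. ∎

**Proposition 1 (Upper bound for quadratics).** *There is $C=C(\kappa)$ such that, if $\mathbf k$ consists of $p$ constant runs, then*

$$
\varepsilon_Q(\mathbf k)\le\big(C\sqrt{T+1}\big)^p\prod_t\rho_{\sqrt\kappa+1}(k_t).
$$

*Proof.* Start at $y=0$, and leave $y$ unchanged during runs with $k=0$. In a run of length $\ell$ with $k\ge1$, take $\delta=1/(T+1)$, $L'=(1+\delta)L$ and $\gamma=(1-\delta)g_k^2$. Apply $\ell$ steps of the Chebyshev iteration for $\mathcal B(y)=0$ on the interval $[\tau,1+\iota]$. Each step evaluates (1) once.

By Lemma 1, the run multiplies $\|y-y^\star\|_G$ by at most

$$
2\left(\frac{\sqrt{\kappa'}+1-\sqrt\gamma}{\sqrt{\kappa'}+1+\sqrt\gamma}\right)^{\ell}\le 2e^{O(\delta\ell)}\rho_{\sqrt\kappa+1}(k)^\ell,
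$$

uniformly in $k$. Here $\delta\ell\le1$, and $\frac\delta2\|y\|^2\le\|y\|_G^2\le\sqrt{\kappa'}\|y\|^2$. The point $y^\star$ is the same in all runs, and $\|y^\star\|\le\sqrt N$. Multiplying the estimates and outputting $z$ proves the claim. ∎

### B. General objectives

For nonquadratic objectives, the agents may all lie in flat regions of their own functions. The next lemma recovers global strong convexity at the price of a disagreement term. For sequences, write $\|z\|_r^2=\sum_{t\ge0}e^{2rt}\|z_t\|^2$.

**Lemma 2 (Dissipation inequality).** *Let $\tilde f$ be convex and $1$-smooth on $\mathbb R^{NM}$ and $\mu$-strongly convex on the consensus subspace, with $\tilde f(0)=0$ and $\nabla\tilde f(0)=0$. Let $r>0$, $b\ge0$, $0<\eta<1$, $q=e^{-2r}$ and $\mu'=(1-\eta)^2\mu$. For $\|z\|_r<\infty$ and $z_{-1}=0$, put $v_t=\nabla\tilde f(z_t)$, $w_t=z_t-v_t$ and*

$$
\begin{aligned}
\sigma_t={}&\langle v_t,w_t-qw_{t-1}\rangle+b\langle v_t-v_{t-1},w_t-w_{t-1}\rangle\\
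&+\tfrac{1-q}2\big[(1-\eta)\|v_t\|^2+\eta^{-1}\|\Pi z_t\|^2-\mu'\|Jz_t\|^2\big].
\end{aligned}
$$

*Then $\mathcal J(z,v):=\sum_te^{2rt}\sigma_t\ge0$.*

*Proof.* Put $\phi_t=\tilde f(z_t)-\frac12\|v_t\|^2$ and $\psi_t=\langle v_t,w_t\rangle-\phi_t$. Apply the standard inequality

$$
\tilde f(x)\ge\tilde f(y)+\langle\nabla\tilde f(y),x-y\rangle+\tfrac12\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2
$$

to pairs from $\{0,z_{t-1},z_t\}$. It gives $\phi_t\ge0$, $\psi_t\ge0$ and $\phi_t-\phi_{t-1}\le\langle v_t,w_t-w_{t-1}\rangle$. It also shows that the term multiplying $b$ is nonnegative. Hence the first line of $\sigma_t$ is at least $\phi_t-q\phi_{t-1}+(1-q)\psi_t$.

Drop the index $t$, and put $u=Jz$, $d=\Pi z$. Convexity, strong convexity between $0$ and $u$, and smoothness give

$$
\begin{aligned}
\tilde f(z)+\langle v,(1-\eta)u-z\rangle&\le\tilde f((1-\eta)u)\\
&\le(1-\eta)\big[\tilde f(z)-\langle v,d\rangle+\tfrac12\|d\|^2\big]-\tfrac{\eta(1-\eta)\mu}2\|u\|^2.
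\end{aligned}
$$

Rearranging yields $2\psi\ge(1-\eta)\mu\|u\|^2-\eta^{-1}\|d\|^2-\|v\|^2$. Since $\psi\ge(1-\eta)\psi$, the bracket in $\sigma_t$ is at least $-2\psi_t$. Thus $\sigma_t\ge\phi_t-q\phi_{t-1}$, and the weighted sum telescopes. ∎

**Proposition 2 (Upper bound for general objectives).** *Fix $\nu$, $k\ge1$ and $0<c<\min\{1,\sqrt2g_k\}$. For every sufficiently large $\kappa$ there is $C$, independent of $T$, such that*

$$
\varepsilon_F(k,\dots,k)\le Ce^{-cT/\sqrt\kappa}.
$$

*Proof.* Normalize $L=1$, so that $\mu=1/\kappa$. For small $\eta>0$, set

$$
A=(1-\eta)A_k,\qquad\gamma=(1-2\eta)\min\{g_k^2,\tfrac12\},\qquad b=\frac{1-2\gamma}{2\gamma},\qquad n_0=4\gamma(1-\eta).
$$

Define $r>0$ by $(2+2\eta)r^2=n_0\mu'$, and let $\beta=e^{-(3+\eta)r}$. As $\eta\to0$, $r\sqrt\kappa$ tends to $\min\{1,\sqrt2g_k\}$. Fix $\eta$ with $r\sqrt\kappa>c$. Large $\kappa$ now means small $r$.

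Starting from $z_0=z_{-1}=\chi_0=h_{-1}=0$, iterate

$$
\begin{aligned}
h_t&=(1-\eta)\nabla f(z_t),\qquad e_t=h_t+\chi_t,\\
\chi_{t+1}&=\chi_t+\eta A(z_t-e_t),\\
z_{t+1}&=z_t+\beta(z_t-z_{t-1})-4\gamma e_t-4A(z_t-e_t)-2(1-\gamma)(h_t-h_{t-1}).
\end{aligned}\tag{3}
$$

Each iteration uses one gradient step and $k$ rounds, and $J\chi_t=0$ throughout. Subtract the fixed point $z=\mathbf x^\star$, $\chi=-(1-\eta)\nabla f(\mathbf x^\star)$. The errors obey (3) with $h_t=(1-\eta)v_t$, where $v_t=\nabla\tilde f(z_t)$ and

$$
\tilde f(z)=f(\mathbf x^\star+z)-f(\mathbf x^\star)-\langle\nabla f(\mathbf x^\star),z\rangle.
$$

*Step 1: transfer functions.* Use generating functions $\hat z=\sum_tz_t\zeta^t$ with zero initial data. On the eigenspace of $A$ with eigenvalue $a$, we get $\hat z=-Z\hat v$, where $Z=(1-\eta)(Y-1)$ and

$$
Y=\frac{D+4\gamma\zeta+2(1-\gamma)\zeta(1-\zeta)}{D+4\zeta S_a},\qquad D=(1-\zeta)(1-\beta\zeta).
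$$

Here $S_0=0$, and for $a\ne0$,

$$
S_a=\gamma+(a-\gamma)\frac{1-\zeta}{1-(1-\eta a)\zeta}.
$$

The nonzero eigenvalues lie in a fixed compact subinterval of $(\gamma,1-\eta]$. All estimates below are uniform on it, and hence in $N$ and $M$.

*Step 2: a stable reference system.* We show that, with $v=\mu Jz$ and small $r$, all characteristic roots satisfy $|\zeta|>e^r$.

For $a\ne0$, these are the roots of $(1-(1-\eta a)\zeta)(D+4\zeta S_a)$, which equals $1$ at $\zeta=0$. At $r=0$, put

$$
d_a=(D+4\zeta S_a)/\zeta=\zeta+\zeta^{-1}-2+4S_a.
$$

If $|\zeta|\le1$ and $\operatorname{Im}\zeta>0$, then $\operatorname{Im}d_a<0$. On $(0,1]$ we have $d_a>0$. On $[-1,0)$ we have $S_a\le(1-\eta)/(1-\eta/2)<1$, so $d_a<0$. There are therefore no roots in the closed unit disk, and continuity gives the claim.

For $a=0$, the characteristic polynomial is the quadratic $D(1+\mu Z)$. Substitute $\zeta=1+r(1+x)$ and divide by $r^2$. As $r\to0$, the limit is

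$$
x^2-(1+\eta)x+\frac{2+2\eta}{(1-\eta)^2}-2-\eta.
$$

Both roots have positive real part, which again gives the claim.

*Step 3: a frequency inequality.* For a pair with $\hat z=-Z\hat v$, Parseval's identity expresses $\mathcal J(z,v)$ as minus the average of $\Phi\|\hat v\|^2$ over $\zeta=e^{r+i\omega}$, summed over eigenspaces. With $m=1-q\zeta+b|1-\zeta|^2$,

$$
\Phi=\operatorname{Re}\big[m(\eta+(1-\eta)Y)\big]-\tfrac{1-q}2\big[1-\eta+\ell_a|Z|^2\big],
$$

where $\ell_0=-\mu'$ and $\ell_a=1/\eta$ for $a\ne0$. We claim that $\Phi>0$ for all small $r>0$.

At $r=0$, the numerator of $Y$ is $(1+\zeta)(1-(1-2\gamma)\zeta)$, and $m=(1-\zeta)(1-(1-2\gamma)\bar\zeta)/(2\gamma)$. Hence

$$
\operatorname{Re}(mY)=\frac{|1-(1-2\gamma)\zeta|^2}{2\gamma}\,\operatorname{Re}\frac{-2i\sin\omega}{d_a}\ge0.
$$

This includes $a=0$ for $\omega\ne0$, since $d_0$ is then real. Thus

$$
\Phi\ge\eta\operatorname{Re}m\ge\tfrac\eta2|1-e^{i\omega}|^2\qquad\text{at }r=0.\tag{4}
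$$

By continuity, only a neighborhood of $(r,\omega)=(0,0)$ remains.

If $a\ne0$, then $Y(1)=1$ and $Z(1)=0$, so $\partial_r\Phi(0,0)=\eta$. Together with (4), this gives $\Phi\ge\eta r/2$ nearby.

If $a=0$, consider $\Psi=|D|^2\Phi$, which is real analytic in $(r,\omega)$. With $s=-r-i\omega$, its Taylor polynomial of degree three is

$$
n_0\operatorname{Re}\Big[(s+2r)\overline{s(s+(3+\eta)r)}\Big]+r\mu'n_0^2=n_0\eta\,r(r^2+\omega^2).
$$

Hence $(\Psi(r,\omega)-\Psi(0,\omega))/r$ equals $n_0\eta(r^2+\omega^2)$ plus terms of order at least three. It is positive near the origin, and $\Psi(0,\omega)\ge0$ by (4). This proves the claim.

*Step 4: continuation.* Fix a small $r>0$. For $\lambda\in[0,1]$, the function $(1-\lambda)\frac\mu2\|Jz\|^2+\lambda\tilde f(z)$ satisfies Lemma 2. With this function, the error system reads

$$
z=z^0+\lambda\mathcal G\Gamma(z),\qquad\Gamma(z)_t=\nabla\tilde f(z_t)-\mu Jz_t.
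$$

Here $\mathcal G$ is the strictly causal input response of the reference system, and $z^0$ is its free response. By Step 2, $\mathcal G$ is bounded in $\|\cdot\|_r$. We allow any $z^0$ of finite norm.

Suppose $\|z\|_r<\infty$. The pair $(z',v')=(z,v)-(z^0,\mu Jz^0)$ satisfies $\hat z'=-Z\hat v'$. Since $Z$ is bounded on $|\zeta|=e^r$, Step 3 gives

$$
\mathcal J(z',v')\le-c_1(\|z'\|_r^2+\|v'\|_r^2)
$$

for some $c_1>0$. But $\mathcal J$ is a bounded quadratic form and $\mathcal J(z,v)\ge0$. Therefore $\|z\|_r\le C_1\|z^0\|_r$, with $C_1$ independent of $\lambda$.

All solutions have finite norm at $\lambda=0$. Suppose this holds at some $\lambda$. By causality, the preceding bound then also holds for truncated sequences. A solution for $\lambda'$ solves the system for $\lambda$ with input $z^0+(\lambda'-\lambda)\mathcal G\Gamma(z)$. Since $\|\Gamma(z)_t\|\le2\|z_t\|$, its truncations are uniformly bounded whenever $2C_1\|\mathcal G\||\lambda'-\lambda|<1$.

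Finitely many such steps reach $\lambda=1$. Assumption 2 and Step 2 give $\|z^0\|_r=O(\sqrt N)$, so $\|z_T\|\le C\sqrt Ne^{-rT}$. ∎

### C. A lower bound for every allocation

We first construct an abstract hard problem, and then a network that carries it. Write $K_t=k_0+\dots+k_{t-1}$ and $K=K_T$.

**Lemma 3 (A hard chain).** *There exist a Euclidean space $X$, subspaces $X_0\subset X_1\subset\cdots$, a symmetric operator $\Omega$, a quadratic $\varphi$ and a vector $\xi$ such that:*

1. *$\Omega X_j\subset X_{j+1}$, and the spectrum of $\Omega$ lies in $\{1\}\cup[-\nu,\nu]$;*
2. *$\mu I\preceq\nabla^2\varphi\preceq LI$, and $\nabla\varphi(X_{K_t})\subset X_{K_t}$ for all $t$;*
3. *$\Omega\xi=\xi$, $\nabla\varphi(\xi)\perp\ker(I-\Omega)$, and $\|\xi\|^2+\|\nabla\varphi(\xi)\|^2/L^2\le1$;*
4. *$\operatorname{dist}(\xi,X_K)\ge\frac{\sqrt{g_1}}{2\kappa^{1/4}}\prod_t\rho_{\sqrt\kappa}(k_t)$.*

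*Proof.* Put $g=g_1$ and $p_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Choose an integer $\ell$ with $e^{-\ell\theta}\le p_0$, and let $m=K+\ell$. Let $X$ be the orthogonal sum of planes $E_0,\dots,E_m$, and let $X_j=E_0\oplus\dots\oplus E_j$.

For $0\le j<m$, let $c_j$ have components $\frac12(g,-1)$ in $E_j$ and $\frac12(g,1)$ in $E_{j+1}$. For scalars $u_j$ with $u_{-1}=u_m=0$,

$$
\Big\|\sum_ju_jc_j\Big\|^2=\frac14\sum_j\big[g^2(u_{j-1}+u_j)^2+(u_{j-1}-u_j)^2\big]\in\big[g^2\|u\|^2,\|u\|^2\big].
$$

Since $g^2=(1-\nu)/(1+\nu)$, the operator $\Omega=I-(1+\nu)\sum_jc_jc_j^\top$ satisfies property 1.

Let $\xi$ have components

$$
\xi_j=\big((u_{j-1}-u_j)/g,\ u_{j-1}+u_j\big),
$$

and let $S$ swap the two coordinates of every plane. Direct calculation gives $\xi\perp c_j$ for all $j$, and $S\xi=(2/g)\sum_ju_jc_j$. Thus $\Omega\xi=\xi$, and $\lambda:=\sqrt{L\mu}\,S\xi$ is orthogonal to $\ker(I-\Omega)$.

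Divide $E_1,\dots,E_m$ into consecutive blocks whose lengths are the positive $k_t$, followed by $\ell$. Set $u_0=g/(\sqrt8\,\kappa^{1/4})$. On a block $E_{i+1},\dots,E_{i+k}$, define

$$
u_{i+j}=u_i\,\frac{e^{-j\theta}+p\,e^{-(k-j)\theta}}{1+p\,e^{-k\theta}},\qquad0\le j\le k.
$$

On the last block take $p=-e^{-\ell\theta}$, which gives $u_m=0$. On the other blocks take $p=p_0$, which gives $u_{i+k}=\rho_{\sqrt\kappa}(k)u_i$.

Consider the component $\xi_B$ in one block. Since $g=\tanh(\theta/2)$, the two exponentials contribute vectors in the $+1$ and $-1$ eigenspaces of $S$, respectively. By the symmetry $j\mapsto k-j$, their norms have ratio $1:|p|$. Hence

$$
\langle\xi_B,S\xi_B\rangle=\frac{1-p^2}{1+p^2}\|\xi_B\|^2\ge\frac{2\sqrt{L\mu}}{L+\mu}\|\xi_B\|^2.\tag{5}
$$

This implies $\|2\lambda_B-(L+\mu)\xi_B\|\le(L-\mu)\|\xi_B\|$. A scaled reflection $R_B$ of norm at most $L-\mu$ therefore maps $\xi_B$ to $2\lambda_B-(L+\mu)\xi_B$. The symmetric matrix $H_B=\frac12((L+\mu)I+R_B)$ has spectrum in $[\mu,L]$, and $H_B\xi_B=\lambda_B$. Define

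$$
\varphi(x)=\frac\mu2\|x_0-\xi_0\|^2+\langle\lambda_0,x_0\rangle+\frac12\sum_B\langle x_B,H_Bx_B\rangle.
$$

Then property 2 holds and $\nabla\varphi(\xi)=\lambda$.

Finally, $\langle\xi_j,S\xi_j\rangle=2(u_{j-1}^2-u_j^2)/g$. Summing and using (5),

$$
\|\xi\|^2\le u_0^2\big(1+g^{-2}+2\sqrt\kappa/g\big)\le\tfrac12.
$$

As $\|\lambda\|\le L\|\xi\|$, property 3 follows. On the last block, $\|\xi_B\|^2\ge\langle\xi_B,S\xi_B\rangle=2u_K^2/g$, which gives property 4. ∎

**Lemma 4 (A network with prescribed local correlations).** *Let $0<\nu_1<\nu$ and $K\ge1$, and let $\alpha_1,\dots,\alpha_I$ be nonzero rationals in $(-\nu_1,\nu_1)$. There exist a nonnegative $W$ satisfying Assumption 1 and unit vectors $a_i(n)$ with $\sum_na_i(n)=0$ such that the following holds. For any agents $n,n'$ at graph distance $d\le K$, there is an integer $0\le\ell\le d$ with*

$$
\langle a_i(n),a_i(n')\rangle=\alpha_i^\ell\qquad\text{for all }i.
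$$

*Proof.* Choose $\Delta\ge3$ with $\nu_2:=\nu_1+1/(\Delta\nu_1)<\nu$. Consider the Cayley tree of the free product of $\Delta$ groups of order two. Its vertices are reduced words $v$, of length $|v|$, and left multiplications are automorphisms. Let $B$ be the ball of radius $K$ about the empty word.

An *$i$-pattern* on a finite subtree $V$ is a matrix with rows indexed by $V$ and with $D$ columns, subject to two conditions:

- Each nonzero column is $\pm(\operatorname{sgn}\alpha_i)^{|v|}\mathbf 1_C(v)$ for a nonempty connected $C\subset V$.
- Each such $C$ occurs exactly $Q\,P_i(C)$ times, where $P_i(C)$ is the probability that $C$ is a cluster of bond percolation on $V$ with parameter $|\alpha_i|$.

Choose $Q$ so that these counts are integers on $B$ and on $B\cup sB$ for every generator $s$. The integer $D$ will be large.

Rows $u,v$ have inner product $Q\alpha_i^{\operatorname{dist}(u,v)}$. Left translation preserves patterns. So does restriction to a subtree, because its clusters are the nonempty traces of the larger clusters. Signed column permutations act transitively on the $i$-patterns on $V$.

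*Construction.* An agent is a tuple of patterns on $B$, one for each $i$. Draw a uniform generator $s$ and independent uniform patterns on $B\cup sB$. Let $n$ be their restriction to $B$. Let $n'$ be their restriction to $sB$, translated back to $B$. Both agents are uniform, and the pair is exchangeable because $s$ swaps $B$ and $sB$. Thus $W_{nn'}=\Pr(n'\mid n)$ is symmetric and stochastic.

Let $a_i(n)$ be the root row of the $i$th pattern, divided by $\sqrt Q$. Sign symmetry gives $\sum_na_i(n)=0$. Along a path of length $d\le K$ with generators $s_1,\dots,s_d$, the root row of the last agent is row $s_1\cdots s_d$ of the first. The correlation identity follows with $\ell=|s_1\cdots s_d|$.

*Survival of a column.* Run the Markov chain $W$ for $t$ steps from any agent, and condition on the generators. View its patterns as living on the moving window $x_jB$, where $x_j=s_1\cdots s_j$. By the prescribed counts, a given nonzero column evolves as follows. Each edge entering the window is opened independently with probability $|\alpha_i|$. The support grows along open edges and is then cut to the new window.

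At least $|x_t|-2K$ edges separate $B$ from $x_tB$. For each, consider the last step that starts with the window entirely on the root side. The edge is sampled at that step, and it stays in the window until the window is entirely on the far side. If it is closed, the support cannot cross it, so the column becomes zero.

An initial column therefore stays nonzero throughout with conditional probability at most $\nu_1^{|x_t|-2K}$. At each step $|x_j|$ decreases with probability at most $1/\Delta$ and otherwise increases. The unconditional survival probability is thus at most $\nu_1^{-2K}\nu_2^t$.

*Mixing.* Generate the evolution of the supports first, independently of column positions. Then give each newly created column a uniform sign and a uniform free position. For fixed $t$, these positions can be coupled to independent uniform positions, with failure probability $O(1/D)$. If no initial column survives, these independent signed positions produce a final agent that is uniform up to total variation $O(1/D)$.

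The number $S$ of initial nonzero columns does not depend on $D$ or $t$. Using the maximum row-sum norm,

$$
\|W-J\|^t\le\|W^t-J\|_\infty\le2S\nu_1^{-2K}\nu_2^t+O(1/D).
$$

The right side is below $\nu^t$ if first $t$ and then $D$ are large enough. ∎

**Proposition 3 (Lower bound).** *Every allocation satisfies*

$$
\varepsilon_F(\mathbf k)\ge\varepsilon_Q(\mathbf k)\ge\frac{\sqrt{g_1}}{2\kappa^{1/4}}\prod_t\rho_{\sqrt\kappa}(k_t).
$$

*This remains true if $W$ must be nonnegative and every $f_n$ must be $\mu$-strongly convex.*

*Proof.* Take $0<\nu'<\nu_1<\nu$, and apply Lemma 3 with $\nu'$. Put $\bar K=\max\{K,1\}$. Let $\vartheta$ be uniform on an interval about $1$, so short that $1-\vartheta(1-\lambda)\in(-\nu_1,\nu_1)$ whenever $|\lambda|\le\nu'$. The polynomial

$$
P_\ell(\lambda)=\mathbb E\,(1-\vartheta(1-\lambda))^\ell
$$

has degree at most $\ell$, and $P_\ell(1)=1$.

For $|\lambda|\le\nu'$, the vector $(P_1(\lambda),\dots,P_{\bar K}(\lambda))$ is interior to the convex hull of the curve $(\alpha,\dots,\alpha^{\bar K})$, $|\alpha|<\nu_1$. Otherwise a supporting hyperplane would give a nonzero polynomial vanishing on an interval. The vector is therefore a convex combination of points with nonzero rational $\alpha$. Since $\Omega$ has finitely many eigenvalues, one list of rationals $\alpha_i$ gives

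$$
P_\ell(\lambda)=\sum_ip_i(\lambda)\alpha_i^\ell,\qquad0\le\ell\le\bar K,
$$

for all its eigenvalues $\lambda\ne1$, with probability weights $p_i(\lambda)$.

Apply Lemma 4 to this list and $\bar K$. Define isometries $U_n$ on an orthonormal eigenbasis of $\Omega$ by

$$
U_nb=\begin{cases}b\otimes(1,0,\dots,0),&\Omega b=b,\\
b\otimes\big(0,\sqrt{p_1(\lambda)}\,a_1(n),\dots,\sqrt{p_I(\lambda)}\,a_I(n)\big),&\Omega b=\lambda b,\ \lambda\ne1.\end{cases}
$$

If $\operatorname{dist}(n,n')=d\le K$, then $U_n^\top U_{n'}=P_\ell(\Omega)$ for some $\ell\le d$. Hence

$$
U_n^\top U_{n'}X_j\subset X_{j+d}.\tag{6}
$$

Give agent $n$ the quadratic

$$
f_n(x)=\varphi(U_n^\top x)+\frac\mu2\big(\|x\|^2-\|U_n^\top x\|^2\big),
$$

whose Hessian has spectrum in $[\mu,L]$. The vector $U_n\xi$ does not depend on $n$. The local gradients there are $U_n\nabla\varphi(\xi)$, and they sum to zero. So $x^\star=U_n\xi$, and Assumption 2 holds.

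We claim that after $j\le K$ rounds, the memory of agent $n$ lies in

$$
V_{n,j}=\sum_{n':\,\operatorname{dist}(n,n')\le j}U_{n'}X_{j-\operatorname{dist}(n,n')}.
$$

A round preserves the claim, since $V_{n',j}\subset V_{n,j+1}$ whenever $\operatorname{dist}(n,n')\le1$. By (6), $U_n^\top V_{n,j}\subset X_j$. Gradient steps occur only at $j=K_t$, where Lemma 3 gives $\nabla f_n(x)\in\mu x+U_nX_j$ for $x\in V_{n,j}$. So they preserve the claim too.

Every output $x_n$ consequently satisfies

$$
\|x_n-x^\star\|\ge\|U_n^\top x_n-\xi\|\ge\operatorname{dist}(\xi,X_K).
$$

Apply property 4 of Lemma 3 and let $\nu'\uparrow\nu$. ∎

## IV. Optimizing the Number of Consensus Rounds

Let $\varepsilon_Q(T,K)$ be the minimum of $\varepsilon_Q(\mathbf k)$ over allocations with $T$ gradient steps and $K$ rounds, and define $\varepsilon_F(T,K)$ likewise. Let $\varepsilon_Q(R)$ be the minimum over allocations of cost at most $R$. Put

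$$
h_s(k)=-\ln\rho_s(k),\qquad\Gamma_s=\max_{k\in\{1,2,\dots\}}\frac{h_s(k)}{c_{\rm comp}+kc_{\rm comm}},
$$

and let $\bar h_s$ be the piecewise linear interpolation of $h_s$ at the nonnegative integers.

**Proposition 4 (Allocation and budget for quadratics).** *For all $T\ge2$ and $K\ge0$, and for all large $R$,*

$$
T\bar h_{\sqrt\kappa+1}(K/T)-O(\ln T)\le-\ln\varepsilon_Q(T,K)\le T\bar h_{\sqrt\kappa}(K/T)+O(1),\tag{7}
$$

$$
R\,\Gamma_{\sqrt\kappa+1}-O(\ln R)\le-\ln\varepsilon_Q(R)\le R\,\Gamma_{\sqrt\kappa}+O(1).\tag{8}
$$

*The implied constants depend only on $\kappa$, $\nu$ and the unit costs. In each line, the leading term on the left is at least $1-\kappa^{-1/2}$ times the one on the right. The guarantee in (7) is attained by a run with $\lfloor K/T\rfloor$ rounds per gradient followed by a run with $\lceil K/T\rceil$.*

*Proof.* For real $k\ge0$,

$$
h_s'(k)=\theta s\,\frac{1-g_k^2}{s^2-g_k^2},
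$$

which is positive and decreasing. Jensen's inequality gives $\sum_th_s(k_t)\le T\bar h_s(K/T)$, with equality for the stated allocation. Propositions 1 and 3 now give (7).

Since $h_s(0)=0$, every allocation of cost at most $R$ has $\sum_th_s(k_t)\le R\Gamma_s$. This gives the right side of (8). For the left side, use the integer $k$ attaining $\Gamma_{\sqrt\kappa+1}$ for $\lfloor R/(c_{\rm comp}+kc_{\rm comm})\rfloor$ iterations.

Finally, $h_s(k)=\ln(1+2g_k/(s-g_k))$. Concavity of the logarithm gives

$$
h_{s+1}(k)\ge\frac{s-g_k}{s+1-g_k}\,h_s(k)\ge(1-1/s)\,h_s(k).\qquad∎
$$

Since $s\,h_s(k)\to2g_k$ uniformly in $k$, the least budget that guarantees error $\epsilon$ on quadratics is

$$
(1+o(1))\,\frac{\sqrt\kappa}2\ln\frac1\epsilon\;\min_{k\ge1}\,(c_{\rm comp}+kc_{\rm comm})\coth\frac{k\theta}2,\tag{9}
$$

where first $\epsilon\to0$ and then $\kappa\to\infty$. Differentiation shows that the minimizing integer is adjacent to $x/\theta$, where $x>0$ solves

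$$
\sinh x-x=\theta\,c_{\rm comp}/c_{\rm comm}.
$$

**Remark 1.** The two resources cannot be minimized together. Let also $\nu\to1$, with $x=\theta K/T$ fixed. By (7), $T$ and $K$ exceed their separate minima by the factors $\coth(x/2)$ and $(x/2)\coth(x/2)$. The larger factor is always at least $\coth1\approx1.313$.

**Proposition 5 (General objectives).** *Fix $\nu$ and an integer $k\ge1$. Let $E$ be either the limit inferior or the limit superior of $-T^{-1}\ln\varepsilon_F(T,kT)$ as $T\to\infty$. Then, as $\kappa\to\infty$,*

$$
\min\{1,\sqrt2\,g_k\}-o(1)\le\sqrt\kappa\,E\le\min\{1,2g_k\}+o(1).
$$

*In particular, $\sqrt\kappa\,E\to1$ if $\cosh k\theta\ge3$. One round per gradient suffices for this when $\nu\le1/3$.*

*Proof.* Proposition 2 gives the left inequality. From (7) and $\varepsilon_F\ge\varepsilon_Q$, we get $E\le h_{\sqrt\kappa}(k)$.

We also use the centralized lower bound [8, Cor. 4], in the form given in [9, §§2.2–2.3]. For every method making $T$ first-order queries, there is, in sufficiently high dimension, an $L$-smooth and $\mu$-strongly convex function with

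$$
\|x_T-x^\star\|^2\ge\frac{\|x_0-x^\star\|^2}{1+a_T/\kappa}.
$$

Here the sequence $a_T$ depends only on $\kappa$, and $a_T/a_{T+1}\to(1-\kappa^{-1/2})^2$. A single agent is an admissible network, so $E\le-\ln(1-\kappa^{-1/2})$. The two upper bounds give the right inequality. Finally, $g_k^2\ge1/2$ is equivalent to $\cosh k\theta\ge3$. ∎

## V. Numerical Examples

The table evaluates the formulas above at the unit costs used in [1], namely $c_{\rm comp}=100$ and $c_{\rm comm}=1$. The entries describe the worst case over networks with the given $\nu$ and are not simulation results.

| $\nu$ | Best $k$ in (9) | Minimum in (9) | Value at $k=1$ | Least $k$ with $\cosh k\theta\ge3$ |
|---|---|---|---|---|
| 0.5 | 4 | 105.1 | 174.9 | 2 |
| 0.9 | 10 | 112.1 | 440.2 | 4 |
| 0.99 | 25 | 132.4 | 1424.8 | 13 |

With free exact averaging, the minimum would be $100$. At $\nu=0.99$, decentralization therefore raises the leading-order budget for quadratics by about 32%. Restricting the procedure to one round per gradient multiplies that budget by more than ten.

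## VI. Conclusion and Future Work

For quadratic objectives with only global strong convexity, both stages of the allocation problem of [1] now have a minimax solution among linear-span methods, to leading order in $\kappa$. Sorted equal allocation is optimal to that order, and the best ratio of rounds to gradients solves a scalar equation. For general objectives, the optimal centralized exponent is reached to leading order once $\cosh k\theta\ge3$.

Three questions remain open. The first is the exact quadratic rate between the bounds with $\sqrt\kappa$ and $\sqrt\kappa+1$. The second is the leading constant for general objectives when $\cosh k\theta<3$. The third is whether allocations that switch frequently between values can match sorted ones.
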